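# Sequential Learning under Probabilistic Constraints from Total Spend Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online revenue maximization when the spend at each stage must respect a budget with a prescribed probability. The cost distributions are unknown and nonparametric, and only the total spend and total revenue are observed. We assume that the $d$ item costs are bounded and independent, that decisions can be scaled down, and that single items can be bought. Under a margin condition on the critical quantile, we give a policy that, with high probability, satisfies the chance constraint at all $T$ stages and has regret $\tilde O(d\sqrt T)$ over any such menu of item subsets. This rate is optimal up to logarithms. For fractional allocations and costs with bounded densities, we obtain $\tilde O(d^{3/2}\sqrt T)$. Without independence, no bound of the form $\mathrm{poly}(d)\sqrt T$ is possible. For menus we also treat budgets that depend on past spending. The guarantees are statistical, and the policies may need computation exponential in $d$.

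## 1 INTRODUCTION

Regret theory for constrained bandits is mostly concerned with expected costs. An expected cost is linear in the allocation, so what is learned from one decision carries over to others. The probability of exceeding a budget has no such structure, since it depends on the entire distribution of every cost. This paper shows that independent costs nevertheless allow it to be controlled at the regret rate of an ordinary linear bandit.

Our starting point is the advertising problem of Meisami et al. (2018). An advertiser repeatedly chooses an allocation $x$ over $d$ keyword–bid pairs with independent random costs $\xi=(\xi_1,\dots,\xi_d)$. The budget $b$ is soft, in the sense of the *chance constraint*

$$V(x):=P(\xi\cdot x>b)\le\alpha. \tag{1}$$

They give a Bayesian scheme that maintains feasibility along the horizon, and they examine its revenue numerically. This leaves open whether a feasible learner can approach the revenue of an advertiser who knows the distributions. We therefore seek a policy for which

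$$P\big(V(x_t)\le\alpha\text{ for all }t\le T,\text{ and the regret is small}\big)\ge1-\beta. \tag{2}$$

We ask for (2) without a prior, a parametric model or itemized costs. The learner sees only the total bill $\xi_t\cdot x_t$. Two direct approaches then fall short. Treating each subset of items as a separate arm gives regret of order $\sqrt{2^dT}$. Learning the items one at a time and then committing gives order $T^{2/3}$. To do better, one must infer the tail of one sum from observations of other sums. This looks like deconvolution, which can be extremely slow.

Our method avoids deconvolution by combining two ideas. First, the characteristic function of the total is a product over items. Order $\sqrt T$ single-item stages estimate the factors to accuracy $T^{-1/4}$, which linearizes the product to accuracy $T^{-1/2}$. Each frequency then becomes a linear model with known features. Second, although different frequencies call for different experiments, a tail probability involves only a weighted sum of their errors. A single experimental design controls that sum.

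Section 3 gives the policy and the lower bounds. Section 4 treats budgets that change with past spending. Proofs are in the appendix.

## 2 RELATED WORK

Chance constraints go back to Charnes et al. (1958). Meisami et al. (2018) bring the scenario approach of Campi and Garatti (2008) into Thompson sampling, with feasibility guarantees but no regret bound. Kim and Jang (2026) study chance-constrained selection among finitely many strategies from estimated cost distributions.

Linear bandits have minimax regret $\tilde\Theta(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Safe linear bandits add a stagewise constraint on the *mean* cost (Amani et al., 2019; Pacchiano et al., 2021; Gangrade et al., 2024). We borrow from Hutchinson et al. (2024) the device of choosing a direction optimistically and scaling it down to safety.

The closest results for distribution-dependent objectives are in combinatorial bandits. Chen et al. (2016) obtain $\sqrt T$ regret for objectives such as the expected utility of a sum of independent outcomes, but they observe each selected outcome. With aggregate reward feedback, the general reduction of Nie et al. (2023) gives $T^{2/3}$. For adversarial outcomes, Han et al. (2021) show that a non-polynomial function of the sum can force a dependence on the number of subsets. We know of no earlier $\mathrm{poly}(d)\sqrt T$ bound for quantiles or general utilities of nonparametric independent sums observed only in total.

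Several ingredients are established. Fourier factorization is used for offline expected-utility maximization by Li and Deshpande (2011), and for network tomography by Chen et al. (2007). Correcting an $n^{-1/4}$-accurate pilot with split samples is standard in semiparametric statistics (Chernozhukov et al., 2018), and Jun et al. (2019) use a pilot to linearize bilinear bandits. Our design lemma is the weighted form (Läuter, 1974) of the theorem of Kiefer and Wolfowitz (1960). Lattimore et al. (2020) analyze phased elimination and its $\sqrt d$ amplification of model error, which we avoid for menus by using a second pilot.

## 3 CHANCE-CONSTRAINED LEARNING FROM TOTALS

At stage $t$ the learner chooses $x_t\in\mathcal X\subset[0,1]^d$. It observes the spend $\xi_t\cdot x_t$ and the revenue $\zeta_t\cdot x_t$. The pairs $(\xi_t,\zeta_t)$ are i.i.d., with $\xi_t\in[0,1]^d$ and $\zeta_t\cdot x\in[0,1]$ for all $x\in\mathcal X$. Revenues may depend on costs. With $\theta=E\zeta_t$, define

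$$\mathrm{OPT}=\sup\{\theta\cdot x:x\in\mathcal X,\ V(x)\le\alpha\},\qquad \mathrm{Reg}_T=\sum_{t=1}^T(\mathrm{OPT}-\theta\cdot x_t).$$

Feasibility refers to the realized decision $x_t$, with no averaging over the learner's own randomization.

**Condition 1.** *The coordinates of $\xi$ are independent. The set $\mathcal X$ contains the unit vectors $e_1,\dots,e_d$ and is closed under multiplication by scalars in $[0,1]$. Moreover, one of the following holds.*

*(a) Menu: $\mathcal X=\{ru:u\in\mathcal U,\ 0\le r\le1\}$ for some $\mathcal U\subset\{0,1\}^d\setminus\{0\}$.*

*(b) Fractional allocations: each $\xi_i$ has a density bounded by a known $D$.*

In the bidding problem, (a) allows at most one bid per keyword together with a common throttle $r$. Case (b) allows the full allocation polytope.

**Condition 2.** *There is $L\ge1/\alpha$ such that, for all $x\in\mathcal X$ and $0<\varepsilon\le1/L$, $V(x)\le\alpha+\varepsilon$ implies $V((1-L\varepsilon)x)\le\alpha-\varepsilon$.*

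The policy need not know $L$. Some margin of this kind is needed for exact feasibility. Take $d=1$, $\theta=1$ and $b=1/2$. If $\xi$ is Bernoulli($\alpha$), then $x=1$ is feasible. After an undetectably small increase in the Bernoulli parameter, only $x\le1/2$ is feasible. This forces linear regret.

If $\alpha\le1/2$ and the independent costs have log-concave densities, Condition 2 holds at every budget with $L=5/\alpha$. Indeed, $\xi\cdot x$ then has a log-concave survival function, so $V(rx)\le V(x)^{1/r}$ for $0<r\le1$, and

$$(\alpha+\varepsilon)^{1+L\varepsilon}\le(\alpha+\varepsilon)e^{-L\varepsilon/2}\le\alpha-\varepsilon .$$

Throughout, $T\ge2$, $b>0$, $0<\alpha<1$ and $0<\beta\le1/2$. The letters $C,c$ denote positive absolute constants that may change between lines. Set

$$b_0=\min(1,b),\qquad \eta=\frac{b_0}{T},\qquad \ell=\log\frac{dT}{\beta b_0},\qquad \Gamma=\begin{cases}d^2&\text{in case (a),}\\ Dd^3&\text{in case (b).}\end{cases}$$

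### 3.1 STATIC ESTIMATION: A FOURIER PERSPECTIVE

We first estimate $G_x(y)=P(\xi\cdot x>y)$ for every $x$ in a finite set $A$ of plans, while spending nearly all stages on multiples of plans in $A$.

For $x\ne0$ write $u=u(x)=x/\|x\|_\infty$. Let $\varphi_i(s)=Ee^{\mathrm is\xi_i}$, $K=\lceil2dT/\eta\rceil$ and $s_k=\pi k/(2d)$. By independence,

$$\Phi_k(x):=Ee^{\mathrm is_k\xi\cdot u}=\prod_i\varphi_i(s_ku_i).$$

**Lemma 1.** *For each $y\in[0,d]$ there are coefficients $|c_k(y)|\le1/k$ such that $f_y(z)=\frac12+\mathrm{Re}\sum_{k=1}^Kc_k(y)e^{\mathrm is_kz}$ satisfies*

$$\mathbf 1\{z>y+\eta\}-1/T\le f_y(z)\le\mathbf 1\{z>y-\eta\}+1/T,\qquad z\in[0,d].$$

A *pilot of size $n_0$* plays each $b_0e_i$ for $n_0$ stages. These decisions never exceed the budget. Let $\hat\varphi_i$ and $\tilde\varphi_i$ be the empirical characteristic functions from a first and a second pilot. For $u\in[0,1]^d$, define the linearization error

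$$Z_k(u)=\prod_i\tilde\varphi_i-\prod_i\varphi_i-\sum_i(\tilde\varphi_i-\varphi_i)\prod_{j\ne i}\hat\varphi_j, \tag{3}$$

where each function with index $i$ is evaluated at $s_ku_i$.

**Lemma 2.** *Let $d\ell\le n_0\le T$ and $\rho=d\ell/n_0$. Let $\nu$ be a finitely supported probability on $[0,1]^d$ that may depend on the first pilot but not on the second. With probability at least $1-\beta/(2T)$, for all $k\le K$,*

$$\sup_u|Z_k(u)|\le C\rho,\qquad \|Z_k\|_{L^2(\nu)}\le C\rho/\sqrt d .$$

*On the same event, the first bound also holds with $\tilde\varphi$ replaced by $\hat\varphi$.*

Next, let $\nu$ be a probability with full support on $A$, and let $H_k$ be a subspace of $\mathbb C^A$. Denote the orthogonal projection onto $H_k$ in $L^2(\nu)$ by $\Pi_k$. Its kernel $Q_k$ is defined by $\Pi_kf(x)=\sum_{x'}\nu(x')Q_k(x,x')f(x')$. The leverage of $x$ is

$$\lambda_k(x):=Q_k(x,x)=\sum_{x'}\nu(x')|Q_k(x,x')|^2. \tag{4}$$

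**Lemma 3.** *For any subspaces $H_0,\dots,H_K$ and weights $w_k>0$, there is such a $\nu$ with*

$$\max_{x\in A}\sum_kw_k\lambda_k(x)\le\sigma^2:=2\sum_kw_k\dim H_k.$$

In the following procedure, $C_0$ is a sufficiently large absolute constant. MoM denotes the median of means with $\lceil Cd\ell\rceil$ blocks.

---

**Algorithm 1** Fourier Design Estimator

Input: a finite set $A\subset\mathcal X\setminus\{0\}$, scales $r(x)\in(0,1]$, and an accuracy $\varepsilon\in(0,1)$.

1. Run two pilots of size $n_0=\lceil C_0\Gamma\ell^4/(d\varepsilon)\rceil$.

2. Divide $A$ into groups. On each group define the following for $1\le k\le K$.

   (a) There is one group. The space $H_k$ is spanned by the $d$ functions $u_i\prod_{j\ne i}\hat\varphi_j(s_ku_j)$. Set $w_k=\ell/k$ and $\tilde\Phi_k=\prod_i\tilde\varphi_i(s_ku_i)$.

   (b) Group the plans by the first index $p$ with $u_p=1$. Let $m_k=\lceil e^2s_k+\ell\rceil$. The space $H_k$ is spanned by $\prod_{j\ne p}\hat\varphi_j(s_ku_j)$ and the functions $u_i^l\prod_{j\ne i,p}\hat\varphi_j(s_ku_j)$ for $i\ne p$ and $0\le l<m_k$. Set $w_k=\ell/k$ for $k\le d$, $w_k=Dd/k^2$ for $k>d$, and $\tilde\Phi_k=0$.

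   In both cases $H_0$ consists of the linear functions of $x$, and $w_0=1$. Choose $\nu$ for each group by Lemma 3.

3. Divide $n=\lceil C_0\Gamma\ell^4/\varepsilon^2\rceil$ stages as evenly as possible among the nonempty groups. At each stage draw $X_t\sim\nu$ and play $r(X_t)X_t$. Rescale the observations to obtain $S_t=\xi_t\cdot u(X_t)$ and $R_t=\zeta_t\cdot X_t$.

4. For $x\in A$ and $y\in\eta\mathbb Z\cap[0,d]$, use the stages of the group of $x$ to compute

$$g_x(y)=\frac12+\mathrm{Re}\sum_{k=1}^Kc_k(y)(\tilde\Phi_k-\Pi_k\tilde\Phi_k)(x)+\mathrm{MoM}_t\Big[\mathrm{Re}\sum_{k=1}^Kc_k(y)Q_k(x,X_t)e^{\mathrm is_kS_t}\Big].$$

5. Extend $g_x$ to $[0,d]$ by rounding $y$ down to the grid. Set it to $1$ for $y<0$ and to $0$ for $y>d$. Return $\hat G_x(y)=g_x(y/\|x\|_\infty)$ and the revenue estimate $\hat h(x)=\mathrm{MoM}_t[Q_0(x,X_t)R_t]$, the latter clipped to $[0,1]$.

---

**Theorem 1.** *Suppose Condition 1 holds, $|A|\le e^{d\ell}$ and $2dn_0+n\le T$. With probability at least $1-\beta/T$, for all $x\in A$ and $y\in\mathbb R$,*

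$$G_x(y+2\eta)-\varepsilon\le\hat G_x(y)\le G_x(y-2\eta)+\varepsilon,\qquad|\hat h(x)-\theta\cdot x|\le\varepsilon. \tag{5}$$

The number of pilot stages grows only as $1/\varepsilon$. The remaining stages, whose number grows as $1/\varepsilon^2$, use plans in $A$ and cost little when those plans are nearly optimal.

### 3.2 SEQUENTIAL POLICIES

For $a\ge0$, let $r_a(x)$ be the largest $r\in[0,1]$ with $V(rx)\le a$. Put $\psi(q)=b/\max(q,b)$ and $\hat q_a=\inf\{y\ge0:\hat G_x(y)\le a\}$. Define three positive scales:

$$r^-(x)=\psi\big(\min\{d,\hat q_{\alpha-\varepsilon}+2\eta\}\big),\quad r^+(x)=\psi(\hat q_{\alpha+\varepsilon}-2\eta),\quad r^\circ(x)=\psi(\hat q_{\alpha+\varepsilon}+2\eta). \tag{6}$$

**Lemma 4.** *If (5) holds at $x$, then $r^-\le r_\alpha\le r^+$ and $r^+-4/T\le r^\circ\le r_{\alpha+2\varepsilon}$. Under Condition 2, also $r^+-r^-\le2L\varepsilon+8/T$.*

---

**Algorithm 2** Chance-Constrained Elimination

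In case (a), let $A_1=\mathcal U$. In case (b), divide $[0,1]^d$ into $\lceil d/\eta\rceil^d$ equal cubes, and let $A_1$ contain one point of $\mathcal X\setminus\{0\}$ from each cube that has one. Start with $r(x)=\psi(d)$. For $j=1,2,\dots$, until stage $T$:

1. Run Algorithm 1 on $A_j$ with scales $r$ and accuracy $\varepsilon_j=2^{-j}$.

2. Compute (6), replace $r$ by $r^-$, and set

$$A_{j+1}=\Big\{x\in A_j:\ r^+(x)(\hat h(x)+\varepsilon_j)\ge\max_{x'\in A_j}r^-(x')(\hat h(x')-\varepsilon_j)\Big\}.$$

---

Our main result is the following.

**Theorem 2.** *Suppose Conditions 1 and 2 hold. With probability at least $1-\beta$, Algorithm 2 satisfies $V(x_t)\le\alpha$ for all $t\le T$, and*

$$\mathrm{Reg}_T\le\begin{cases}CL\ell^2\,d\sqrt T&\text{in case (a),}\\ CL\ell^2\,d^{3/2}\sqrt{DT}&\text{in case (b).}\end{cases}$$

*The feasibility statement does not need Condition 2.*

Theorem 1 estimates whole distributions, so it also applies to other objectives.

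**Corollary 1.** *Suppose Condition 1(a) holds, and drop the chance constraint by taking $b=d$. Let each $u\in\mathcal U$ have value $F_u(\text{law of }\xi\cdot u)$, where $F_u$ is a known $[0,1]$-valued functional that is 1-Lipschitz in the Lévy metric. There is a policy that plays elements of $\mathcal U$, observes only totals, and has regret at most $C\ell^2d\sqrt T$ with probability at least $1-\beta$.*

Up to a factor of two, this covers the expectation of any monotone 1-Lipschitz utility with values in $[0,1]$.

### 3.3 TWO LOWER BOUNDS

Both bounds use $M$ keywords with two bids each, and one extra item numbered $0$, so that $d=2M+1$. A *full plan* selects item $0$ and one bid per keyword. The menu consists of the full plans and the unit vectors. Revenue is deterministic and known: each bid earns $1/M$ and item $0$ earns nothing. We take $\alpha=1/2$.

**Proposition 1.** *Let $M\ge4$, $T\ge d^2$ and $b=1/4$. For every policy there is a cost distribution satisfying Conditions 1(a) and 2, with $L=4$, under which the following has probability at least $1/4$: some decision is infeasible, or $\mathrm{Reg}_T\ge c\,d\sqrt T$.*

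Thus the dependence on $d$ and $T$ in case (a) of Theorem 2 is optimal up to logarithms, even when only the constraint must be learned. The next result shows that the bound fails if the costs are only $(M-1)$-wise independent.

**Proposition 2.** *Let $M\ge5$ be odd and $b=(M+1)/4$. For every policy there is a cost distribution, with any $M-1$ coordinates independent and Condition 2 holding for an absolute constant $L$, under which the following has probability at least $1/2$: some decision is infeasible, or*

$$\mathrm{Reg}_T\ge\frac{\min(T,2^{M-1})}{12M}.$$

## 4 INTEGRATION INTO BUDGET PACING

Meisami et al. (2018) set each stage budget to the remaining budget divided by the remaining time. We now allow any budgets $b_t\ge b$ determined by the past, which includes that rule with a positive floor. Define $V_t$ and $\mathrm{OPT}_t$ using $b_t$. The benchmark is therefore the best feasible decision at each realized budget.

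A plan that is poor at one budget may be good at another, so we replace elimination by optimism.

---

**Algorithm 3** Optimistic Policy for Menus

1. Run one pilot of size $n_0=\lceil d^{1/4}\ell\sqrt T\rceil$.

2. At each later stage and for each $k$, regress the past values of $e^{\mathrm is_k\xi\cdot u}-\prod_i\hat\varphi_i(s_ku_i)$ on the features $\big(u_i\prod_{j\ne i}\hat\varphi_j(s_ku_j)\big)_{i\le d}$. Regress the past values of $\zeta\cdot u$ on $u$. Use ridge parameter $1$.

3. Insert the resulting estimates of $\Phi_k$ into Lemma 1, and extend from the grid as in Algorithm 1 to obtain $\hat G_u$. Compute (6) at budget $b_t$, with the accuracy $\varepsilon_t(u)$ defined in (10) in the appendix.

4. Choose $u_t\in\mathcal U$ maximizing $r^+(u)(\hat h(u)+\varepsilon_t(u))$. The *strict* version plays $r^-(u_t)u_t$. The *relaxed* version plays $r^\circ(u_t)u_t$.

---

**Theorem 3.** *Suppose Condition 1(a) holds. Each of the following has probability at least $1-\beta$.*

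1. *If Condition 2 holds with the same $L$ at all budgets at least $b$, the strict version satisfies $V_t(x_t)\le\alpha$ for all $t\le T$, and*
$$\sum_t(\mathrm{OPT}_t-\theta\cdot x_t)\le CL\ell^2d^{5/4}\sqrt T.$$

2. *Without Condition 2, the relaxed version satisfies*
$$\sum_t(\mathrm{OPT}_t-\theta\cdot x_t)_++\sum_t(V_t(x_t)-\alpha)_+\le C\ell^2d^{5/4}\sqrt T.$$

Part 2 assumes nothing about the costs beyond independence and boundedness. In particular, they may be discrete.

## 5 CONCLUSION

For bounded independent costs, and menus that allow scaling and single items, observing only totals suffices to meet a chance constraint with a margin at the minimax regret rate of linear bandits. The square-root dependence on the horizon extends to fractional allocations with bounded densities, and to menus with adaptive budgets. We have not determined the best power of $d$ in these two extensions, or whether the density bound can be removed for fractional allocations. Our policies also enumerate the candidate plans. Efficient versions for structured decision sets remain to be found.

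## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Amani, S., Alizadeh, M., and Thrampoulidis, C. (2019). Linear stochastic bandits under safety constraints. In *NeurIPS*.

Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230.

Charnes, A., Cooper, W. W., and Symonds, G. H. (1958). Cost horizons and certainty equivalents: an approach to stochastic programming of heating oil. *Management Science*, 4(3):235–263.

Chen, A., Cao, J., and Bu, T. (2007). Network tomography: identifiability and Fourier domain estimation. In *INFOCOM*.

Chen, W., Hu, W., Li, F., Li, J., Liu, Y., and Lu, P. (2016). Combinatorial multi-armed bandit with general reward functions. In *NeurIPS*.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68.

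Dani, V., Hayes, T. P., and Kakade, S. M. (2008). Stochastic linear optimization under bandit feedback. In *COLT*.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118.

Gangrade, A., Chen, T., and Saligrama, V. (2024). Safe linear bandits over unknown polytopes. In *COLT*. arXiv:2209.13694.

Han, Y., Wang, Y., and Chen, X. (2021). Adversarial combinatorial bandits with general non-linear reward functions. In *ICML*.

Hutchinson, S., Turan, B., and Alizadeh, M. (2024). Directional optimism for safe linear bandits. In *AISTATS*.

Jun, K.-S., Willett, R., Wright, S., and Nowak, R. (2019). Bilinear bandits with low-rank structure. In *ICML*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366.

Kim, M. and Jang, B. (2026). Chance-constrained selection of sequential intervention strategies from counterfactual estimates. arXiv:2608.13209.

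Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. In *ICML*.

Läuter, E. (1974). Experimental design in a class of models. *Mathematische Operationsforschung und Statistik*, 5:379–398.

Li, J. and Deshpande, A. (2011). Maximizing expected utility for stochastic combinatorial optimization problems. In *FOCS*.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19:1145–1190.

Meisami, A., Lam, H., Dong, C., and Pani, A. (2018). Sequential learning under probabilistic constraints. In *UAI*.

Nie, G., Nadew, Y. Y., Zhu, Y., Aggarwal, V., and Quinn, C. J. (2023). A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. In *ICML*.

Pacchiano, A., Ghavamzadeh, M., Bartlett, P., and Jiang, H. (2021). Stochastic bandits with linear constraints. In *AISTATS*.

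## APPENDIX: PROOFS

We use two standard inequalities, valid for $z\ge1$.

* **Freedman (1975).** Consider a sum of complex martingale differences, each bounded by $a$, with total conditional variance at most $v$. Its modulus is at most $C(\sqrt{vz}+az)$ with probability at least $1-4e^{-z}$.
* **Median of means** (Lugosi and Mendelson, 2019). For $n\ge16z$ i.i.d. variables of variance at most $v$, the median of $\lceil8z\rceil$ block means is within $C\sqrt{vz/n}$ of the mean with probability at least $1-e^{-z}$.

Note that $\ell\ge1$, $K\le e^{C\ell}$ and $\sum_{k\le K}1/k\le C\ell$. Also $D\ge1$, because the densities live on $[0,1]$.

### A.1 PROOFS OF LEMMAS 1–3

*Lemma 1.* Let $f_y$ be the Fejér mean of degree $K$ of the $4d$-periodic indicator of $(y,y+2d)$. Its mean is $1/2$, and $|c_k(y)|\le2/(\pi k)$. The Fejér probability density on $[-2d,2d]$ is at most $d/((K+1)\tau^2)$ at $\tau$. Its mass outside $(-\eta,\eta)$ is therefore at most $2d/((K+1)\eta)\le1/T$. For $z\in[0,d]$ and $|\tau|<\eta$, the periodic indicator at $z-\tau$ equals $\mathbf 1\{z-\tau>y\}$. Both bounds follow. ∎

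*Lemma 2.* The variance of $e^{\mathrm is\xi_i}$ is $v_i(s)=1-|\varphi_i(s)|^2$. Apply Freedman's inequality on a grid of mesh $1/n_0$ in $[0,s_K]$, which has at most $e^{C\ell}$ points. All the characteristic functions are 1-Lipschitz, and $v_i$ is 2-Lipschitz. Hence, on an event $\mathcal G$ of probability at least $1-\beta/(4T)$,

$$|\hat\varphi_i(s)-\varphi_i(s)|,\ |\tilde\varphi_i(s)-\varphi_i(s)|\le\delta_i(s):=C\Big(\sqrt{v_i(s)\ell/n_0}+\ell/n_0\Big)$$

for all $i$ and $s\in[0,s_K]$.

Fix $u$ and $k$, and suppress the arguments $s_ku_i$. Put $W=\sum_iv_i$ and $\delta=\sum_i\delta_i$. By Cauchy–Schwarz and $\rho\le1$,

$$\delta\le C\sqrt\rho\,(1+\sqrt W).$$

Telescoping the first difference in (3) gives

$$Z_k(u)=\sum_i(\tilde\varphi_i-\varphi_i)B_i,\qquad B_i=\prod_{j<i}\tilde\varphi_j\prod_{j>i}\varphi_j-\prod_{j\ne i}\hat\varphi_j.$$

On $\mathcal G$, each of $\varphi_j,\hat\varphi_j,\tilde\varphi_j$ has modulus at most $1-v_j/2+\delta_j\le e^{\delta_j-v_j/2}$. A product of such factors over all but two indices is thus at most $e^{1+\delta-W/2}$ in modulus. Telescoping once more,

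$$|B_i|\le2\delta e^{1+\delta-W/2}\le\bar B:=\frac{C\sqrt\rho}{1+\sqrt W}.$$

The last step holds because $(1+\sqrt W)^2e^{C\sqrt W-W/2}$ is bounded over $W\ge0$. Therefore $|Z_k(u)|\le\delta\bar B\le C\rho$. This argument applies equally when $\tilde\varphi=\hat\varphi$.

For the second bound, condition on the first pilot. Define $Z'_k(u)$ by replacing each $B_i$ with $B_i\mathbf 1\{|B_i|\le\bar B\}$, so that $Z'_k=Z_k$ on $\mathcal G$. Reveal the second-pilot samples one at a time, in order of item. The factor $B_i$ involves only items $j<i$. Hence $Z_k'(u)$ is a sum of martingale differences bounded by $2\bar B/n_0$, with total conditional variance at most $\bar B^2W/n_0$. Freedman's inequality gives

$$|Z'_k(u)|\le C\bar B(1+\sqrt W)\sqrt{\ell/n_0}\le C\rho/\sqrt d,$$

except with probability $\beta/(4dKT)$.

By Markov's inequality and a union bound, with probability at least $1-\beta/(4T)$ the exceptional $u$ have $\nu$-mass at most $1/d$ for every $k$. Using the bound $C\rho$ on those points gives $\|Z_k\|^2_{L^2(\nu)}\le C\rho^2/d$. ∎

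*Lemma 3.* Omit any zero subspaces. Let $a_k(x)$ be the vector of values at $x$ of a basis of $H_k$, and put $M_k(\nu)=\sum_x\nu(x)a_k(x)a_k(x)^*$. Then $\lambda_k(x)=a_k(x)^*M_k(\nu)^{-1}a_k(x)$.

Let $\nu^*$ maximize $\sum_kw_k\log\det M_k(\nu)$ over all probabilities on $A$. The objective is finite at the uniform distribution, so every $M_k(\nu^*)$ is invertible. The derivative toward the point mass at $x$ is nonpositive, which reads

$$\sum_kw_k\big(a_k(x)^*M_k(\nu^*)^{-1}a_k(x)-\dim H_k\big)\le0.$$

Take $\nu$ to be the average of $\nu^*$ and the uniform distribution. It has full support and $M_k(\nu)\succeq M_k(\nu^*)/2$. ∎

### A.2 PROOF OF THEOREM 1

Condition on pilots for which the conclusions of Lemma 2 hold. Its second bound is needed only in case (a), where the design depends only on $A$ and the first pilot. Fix a group, a plan $x$ in it, and a grid point $y$.

*Size of the design bound.* In case (a), $\dim H_k\le d$, so $\sigma^2\le Cd\ell^2$. In case (b), $\dim H_k\le dm_k\le C(k+d\ell)$, so

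$$\sigma^2\le2d+C\sum_{k\le d}\frac{d\ell^2}{k}+CDd\sum_{d<k\le K}\frac{k+d\ell}{k^2}\le CDd\ell^3.$$

Call a frequency $k\ge1$ *high* if we are in case (b) and $k>d$, and *low* otherwise. By Cauchy–Schwarz and Lemma 3,

$$\sum_{\rm low}\frac{\sqrt{\lambda_k(x)}}k\le\Big(C\ell\sum_{\rm low}\frac{\lambda_k(x)}k\Big)^{1/2}\le C\sigma,\qquad Dd\sum_{\rm high}\frac{\lambda_k(x)}{k^2}\le\sigma^2. \tag{7}$$

*Variance.* Let $Y_t$ be the variable inside the median of means in step 4. By (4), (7) and Minkowski's inequality, its low-frequency part has $L^2$ norm at most $C\sigma$.

In case (b), one coordinate of $u(X_t)$ equals $1$. Given $X_t$, the total $S_t$ therefore has a density bounded by $D$. By Parseval's identity, the second moment of the high-frequency part is at most

$$D\,E\int_0^{4d}\Big|\sum_{\rm high}c_k(y)Q_k(x,X_t)e^{\mathrm is_kz}\Big|^2dz\le4Dd\sum_{\rm high}\frac{\lambda_k(x)}{k^2}\le4\sigma^2.$$

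Thus $EY_t^2\le C\sigma^2$. The real variable $Q_0(x,X_t)R_t$ has mean $\theta\cdot x$ and second moment at most $\lambda_0(x)\le\sigma^2$.

There are at most $e^{Cd\ell}$ estimates in all. The single group in case (a) has $n$ stages, and each group in case (b) has at least $n/(2d)$. With probability at least $1-\beta/(2T)$, every median of means is therefore within $C\varepsilon/\sqrt{C_0}$ of the corresponding mean.

*Bias.* We have $EY_t=\mathrm{Re}\sum_kc_k(y)\Pi_k\Phi_k(x)$. After replacing the median of means by this value, $g_x(y)$ differs from $Ef_y(\xi\cdot u)$ by

$$\mathrm{Re}\sum_kc_k(y)\,(I-\Pi_k)(\tilde\Phi_k-\Phi_k)(x).$$

Suppose $\tilde\Phi_k-\Phi_k$ is the sum of an element of $H_k$ and a remainder $N_k$. By (4), the bias is then at most

$$\sum_{k=1}^K\frac1k\Big(|N_k(x)|+\sqrt{\lambda_k(x)}\,\|N_k\|_{L^2(\nu)}\Big). \tag{8}$$

In case (a), the linear term in (3) equals

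$$\sum_i\big(\tilde\varphi_i(s_k)-\varphi_i(s_k)\big)\,u_i\prod_{j\ne i}\hat\varphi_j(s_ku_j),$$

which lies in $H_k$. So we may take $N_k=Z_k$. By Lemma 2 and (7), the quantity (8) is at most $C\rho(\ell+\sigma/\sqrt d)\le C\rho\ell$. Here $\rho\le\varepsilon/(C_0\ell^3)$.

In case (b), write $\Phi_k=\varphi_p(s_k)\Psi_k$ on the group, where $\Psi_k=\prod_{i\ne p}\varphi_i(s_ku_i)$. Apply Lemma 2 with $\tilde\varphi=\hat\varphi$ and with $u_p$ replaced by zero. It shows that $\Psi_k$ is uniformly within $C\rho$ of

$$\prod_{j\ne p}\hat\varphi_j(s_ku_j)+\sum_{i\ne p}(\varphi_i-\hat\varphi_i)(s_ku_i)\prod_{j\ne i,p}\hat\varphi_j(s_ku_j).$$

Replace each $(\varphi_i-\hat\varphi_i)(s_ku_i)$ by its Taylor polynomial in $u_i$ of degree $m_k-1$. The result lies in $H_k$, and the total error is at most

$$2d\,s_k^{m_k}/m_k!\le2de^{-m_k}\le2d/T\le2\rho.$$

The factor $\varphi_p(s_k)$ is constant on the group, so we may take $\sup|N_k|\le C\rho|\varphi_p(s_k)|$. Parseval's identity for the density of $\xi_p$ gives $\sum_k|\varphi_p(s_k)|^2\le4dD$. By Cauchy–Schwarz and (7),

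$$\sum_{\rm high}\frac{\sqrt{\lambda_k(x)}}k|\varphi_p(s_k)|\le2\sigma.$$

Hence (8) is at most $C\rho(\ell+\sigma)$. Here $\rho\le\varepsilon/(C_0Dd\ell^3)$.

In both cases the bias is at most $C\varepsilon/C_0$. Also $1/T\le1/n\le\varepsilon/C_0$. For large $C_0$, Lemma 1 now gives

$$P(\xi\cdot u>y+\eta)-\varepsilon\le g_x(y)\le P(\xi\cdot u>y-\eta)+\varepsilon$$

on the grid. Rounding adds at most $\eta$ to the location error, and rescaling by $\|x\|_\infty\le1$ does not increase it. The values assigned outside $[0,d]$ satisfy the bounds trivially. This proves (5). ∎

### A.3 PROOFS OF LEMMA 4, THEOREM 2 AND COROLLARY 1

*Lemma 4.* Let $q_a=\min\{y\ge0:G_x(y)\le a\}$, so that $r_a=\psi(q_a)$. From (5),

$$q_{a+\varepsilon}\le\hat q_a+2\eta\quad(a\ge-\varepsilon),\qquad \hat q_a\le q_{a-\varepsilon}+2\eta\quad(a\ge\varepsilon).$$

The function $\psi$ is nonincreasing and $(1/b)$-Lipschitz. Together with $q_\alpha\le d$ and $\eta/b\le1/T$, this gives the first two assertions.

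The last assertion is trivial if $2L\varepsilon>1$. Otherwise $2\varepsilon\le1/L\le\alpha$, and the displayed inequalities give $r^-\ge r_{\alpha-2\varepsilon}-4/T$. Condition 2, applied to the point $r_{\alpha+2\varepsilon}x$, gives $r_{\alpha-2\varepsilon}\ge(1-2L\varepsilon)r_{\alpha+2\varepsilon}$. Combine these with $r^+\le r_{\alpha+2\varepsilon}+4/T$. ∎

*Theorem 2.* We have $|A_1|\le e^{d\ell}$, and at most $T$ phases are completed. Applying Theorem 1 conditionally on the past, (5) holds in all completed phases with probability at least $1-\beta$. Work on this event.

The pilots and the first phase never exceed the budget. Every other decision has the form $r^-(x)x$ with $r^-$ computed in the preceding phase, and is feasible by Lemma 4.

Let $J(x)=r_\alpha(x)\,\theta\cdot x$, and let $x^*$ maximize $J$ on $A_1$. In case (a), $J(x^*)=\mathrm{OPT}$. In case (b), each feasible $x\ne0$ has a representative $x'\in A_1$ with $\|x-x'\|_1\le\eta$. Then $q_\alpha(x')\le b+\eta$. Also $\theta\cdot x'\ge\theta\cdot x-\eta$, since $\theta\in[0,1]^d$. Hence $J(x^*)\ge\mathrm{OPT}-2/T$ in both cases.

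After phase $j$, the interval

$$\big[r^-(x)(\hat h(x)-\varepsilon_j),\ r^+(x)(\hat h(x)+\varepsilon_j)\big]$$

contains both $J(x)$ and $r^-(x)\,\theta\cdot x$. Its length is at most $CL\varepsilon_j$, by Lemma 4 and $1/T\le\varepsilon_j$. It follows that $x^*$ is never eliminated. It also follows, by comparison with the interval of $x^*$, that every survivor satisfies

$$r^-(x)\,\theta\cdot x\ge\mathrm{OPT}-CL\varepsilon_j .$$

Each pilot stage has regret at most $1$. The regret in phase $j$ is therefore at most

$$2dn_0+CL\varepsilon_jn\le CL\Gamma\ell^42^j.$$

A phase $j\ge2$ starts only if $\Gamma\ell^44^{j-1}\le T$. Summing the geometric series gives $\mathrm{Reg}_T\le CL\ell^2\sqrt{\Gamma T}$. If only the first phase starts, then $T\le C\Gamma\ell^4$, and the same bound follows from $\mathrm{Reg}_T\le T$. ∎

*Corollary 1.* Use the same phases with all scales equal to $1$. In a completed phase $2\eta\le\varepsilon_j$, so any two laws compatible with (5) are within Lévy distance $2\varepsilon_j$. Evaluate $F_u$ at any compatible law, and discard plans more than $4\varepsilon_j$ below the best estimate. The optimum survives, and every survivor is within $8\varepsilon_j$ of it. Sum over phases as above. ∎

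### A.4 PROOFS OF PROPOSITIONS 1 AND 2

In both constructions, $\xi_0$ is uniform on $[0,1]$ and independent of the other costs, which take values in $\{0,1\}$. A full plan has total $N+\xi_0$, where $N$ is the sum of its bid costs. Instances are indexed by $\omega\in\{1,2\}^M$.

*Proposition 1.* Let $0<\Delta\le1$. The costs are independent. For keyword $i$, bid $\omega_i$ costs $1$ with probability $1/(8M)$, and the other bid does so with probability $(1+\Delta)/(8M)$.

For a full plan $u$, put $p_0=P(N=0)\ge3/4$. Then $V(ru)=1-p_0b/r$ for $r\ge b$. The same formula holds for $e_0$ with $p_0=1$. For multiples of the other unit vectors, $V\le1/4$. Since $(1/2-\varepsilon)/(1/2+\varepsilon)\ge1-4\varepsilon$, Condition 2 holds with $L=4$.

The best feasible revenue of a full plan is $p_0/2$. Hence $\mathrm{OPT}=\frac12(1-\frac1{8M})^M\ge7/16$, whereas a unit vector earns at most $1/4$. Count a *mistake* on keyword $i$ whenever $x_t$ is not a positive multiple of a full plan using bid $\omega_i$. Each wrong bid multiplies $p_0$ by at most $1-\Delta/(8M)$. So a feasible decision with $w$ mistakes has regret at least $c\Delta w/M$.

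We now bound the information about $\omega_i$. In a full plan, let $B_i$ be the selected cost for keyword $i$. Changing its parameter from $p$ to $p'$ changes the law of $N$ by the likelihood ratio

$$1+\frac{p'-p}{p(1-p)}\big(P(B_i=1\mid N)-p\big).$$

The odds of any two selected costs differ by a factor of at most $3$. Exchanging two coordinates shows that $P(B_i=1\mid N)\le3P(B_j=1\mid N)$. Summing over $j$ gives $P(B_i=1\mid N)\le3N/M$. Since $EN^2\le1$, flipping $\omega_i$ changes the observation by a $\chi^2$ divergence, and hence a KL divergence, of at most $C\Delta^2/M^2$.

A unit vector gives divergence at most $C\Delta^2/M$ for its own keyword and zero for the others. Let $P_\omega$ be the law of the history, and let $\omega^i$ be $\omega$ with coordinate $i$ flipped. By the chain rule,

$$\sum_i\mathrm{KL}(P_\omega\|P_{\omega^i})\le CT\Delta^2/M .$$

Take $\Delta=c_1M/\sqrt T$ with $c_1$ small. By Pinsker's inequality, the total variation distance between $P_\omega$ and $P_{\omega^i}$, averaged over $\omega$ and $i$, is at most $1/4$. No decision avoids a mistake on $i$ under both $\omega$ and $\omega^i$. So for some $\omega$, the expected number of mistakes is at least $3TM/8$.

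There are at most $TM$ mistakes, so with probability at least $1/4$ there are at least $TM/8$. If all decisions are feasible, the regret is then at least $c\Delta T/8$, which is of order $d\sqrt T$. ∎

*Proposition 2.* Let $P_0$ make all bid costs independent fair bits, and put $j=(M+1)/2$. Define $P_\omega$ to have density $1-\frac12(-1)^{N_\omega-j}$ with respect to $P_0$, where $N_\omega$ sums the costs of the bids in $\omega$. Any set of coordinates that omits one of those bids has its $P_0$ law. This proves $(M-1)$-wise independence. It also shows that every element of the menu other than the full plan $\omega$ yields the same observations as under $P_0$.

The other full plans have median total $j$. For the plan $\omega$,

$$P_\omega(N_\omega+\xi_0>j)=\frac12-2^{-M-1}\sum_{l\ge j}(-1)^{l-j}\binom Ml=\frac12-2^{-M-1}\binom{M-1}{j-1}.$$

Its total has density $\frac32\,2^{-M}\frac Mj\binom{M-1}{j-1}$ on $(j-1,j)$. Its median is therefore $j-j/(3M)$, which lies in $[j-\frac13,j-\frac16]$. Since $b=j/2$, we get $\mathrm{OPT}\ge\frac12+\frac1{12M}$. Every feasible decision that is not a multiple of the plan $\omega$ earns at most $1/2$.

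We check Condition 2. Every full plan has a total with density at least $c/\sqrt M$ on $[j-\sqrt M,j+\sqrt M]$. For $\varepsilon\le c/2$, its quantiles $q_{1/2\pm\varepsilon}$ are thus within $\varepsilon\sqrt M/c$ of its median, which is at least $M/2$. Multiples of unit vectors have $V=0$, since $b\ge1$. So Condition 2 holds with an absolute $L$.

Finally, let $n=\min(T,2^{M-1})$. Under $P_0$, some $\omega$ is tried in the first $n$ stages with probability at most $1/2$. The same is true under $P_\omega$, because the histories have the same law until $\omega$ is first tried. If it is not tried in those stages and all decisions are feasible, the regret is at least $n/(12M)$. ∎

### A.5 PROOF OF THEOREM 3

The pilot is feasible and has regret at most $dn_0\le2d^{5/4}\ell\sqrt T$. We may thus assume $dn_0<T$. Then $\rho=d\ell/n_0\le d^{3/4}/\sqrt T\le1$.

Apply Lemma 2 with $\tilde\varphi=\hat\varphi$. The mean of the $k$th response is within $C\rho$ of a linear function of its features, with coefficients $\varphi_i(s_k)-\hat\varphi_i(s_k)$. Treat real and imaginary parts separately, and include the revenue. This gives $2K+1$ real regressions. Each has dimension at most $2d$, feature norm at most $\sqrt d$, coefficient norm at most $2\sqrt d$, noise bounded by $2$, and model error at most $C\rho$.

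Fix one regression, with features $a(u)$ and noise $\gamma_t$. Let $\Sigma_t=I+\sum_{\tau<t}a(u_\tau)a(u_\tau)^\top$, summing over stages after the pilot. Then $\log\det\Sigma_t\le Cd\ell$. Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11) show that

$$\Big\|\sum_{\tau<t}\gamma_\tau a(u_\tau)\Big\|^2_{\Sigma_t^{-1}}\le C\big(\log\det\Sigma_t+\log(1/\beta')\big),\qquad\sum_t\min\big(1,\|a(u_t)\|^2_{\Sigma_t^{-1}}\big)\le2\log\det\Sigma_{T+1}.$$

The first bound holds for all $t$ with probability at least $1-\beta'$, and the second always holds. Take $\beta'=\beta/(4K+2)$. The first bound for all regressions and the event of Lemma 2 then hold together with probability at least $1-\beta$.

For any numbers $z_\tau$ we have $\|\sum_{\tau<t}z_\tau a(u_\tau)\|^2_{\Sigma_t^{-1}}\le\sum_\tau z_\tau^2$, so the model errors contribute at most $C\rho\sqrt T$ to this norm. The ridge penalty contributes at most $2\sqrt d$. After clipping predictions to $[-2,2]$, the prediction error at any $u$ is at most

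$$C\big(\sqrt{d\ell}+\rho\sqrt T\big)\min\big(1,\|a(u)\|_{\Sigma_t^{-1}}\big)+C\rho. \tag{9}$$

Let $W_{t,k}(u)$ be the sum of (9) over the two regressions for frequency $k$, and let $W_{t,0}(u)$ be (9) for the revenue. By Lemma 1, (5) holds at every stage and every $u$ with accuracy

$$\varepsilon_t(u)=\frac1T+W_{t,0}(u)+\sum_{k=1}^K\frac{W_{t,k}(u)}k. \tag{10}$$

Applying Cauchy–Schwarz to each regression,

$$\sum_t\varepsilon_t(u_t)\le1+C\ell\Big[\big(\sqrt{d\ell}+\rho\sqrt T\big)\sqrt{d\ell T}+\rho T\Big]\le C\ell^2d^{5/4}\sqrt T. \tag{11}$$

Lemma 4 applies at each budget $b_t\ge b$. The index maximized by $u_t$ is therefore at least $\mathrm{OPT}_t$. Playing $u_t$ at a scale $r\le r^+(u_t)$ has regret at most $2\varepsilon_t(u_t)+r^+(u_t)-r$.

For $r=r^-$, the decision is feasible, and under Condition 2 its regret is at most $CL\varepsilon_t(u_t)$. For $r=r^\circ$, its regret is at most $6\varepsilon_t(u_t)$, and $V_t(x_t)\le\alpha+2\varepsilon_t(u_t)$. Summing with (11) proves both parts. ∎
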